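\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip,fullpage,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\TV}{\mathsf{TV}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\textsc{When more memory gives a better abstraction: total positivity and supermodular specifications}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite Markov abstraction of a stochastic system can be given a memory of the cells visited in the past. Banse, Delimpaltadakis, Laurenti, Mazo and Jungers asked for which systems more memory is guaranteed to give a better approximation. We study this question for grid partitions and supermodular specifications, a class that includes one-sided safety. For smooth, positive and nondegenerate transition densities on $\R^d$, we prove that enlarging the memory, in length or in resolution, never increases the error if and only if the stationary path law is totally positive. This is a sign condition on second derivatives of the log-density. When only the length may vary, the same characterization holds for scalar systems, under one further nondegeneracy condition. Across sampling periods, it also holds for smooth diffusions with additive isotropic noise, where it forces the drift to be a gradient. For totally positive systems we then show that the error in a single variance bounds the total variation error on whole trajectories. If the system is also reversible and the grid cuts every axis, the second largest eigenvalue modulus of the abstraction increases with the memory to the true relaxation factor.
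\end{abstract}

\section{Introduction}

Verifying a continuous stochastic system usually starts by replacing it with a finite Markov chain on the cells of a partition. The sequence of cells that the system visits is not Markov, so the replacement introduces an error. Banse et al.\ \cite{Banse2025} proposed to reduce this error by letting the abstraction remember its last $\ell$ cells. They identified the resulting chain as a Galerkin approximation of a lifted transfer operator, and found in experiments that a larger memory usually gives a smaller error.

The size of the abstraction grows exponentially with $\ell$, so one would like to know beforehand that the extra memory will help. For deterministic systems this is automatic, because longer windows remove spurious behaviours and create none \cite{Schmuck2014}. For stochastic systems it is not. The first open problem of \cite{Banse2025} is to identify the systems for which an improvement is guaranteed. Another is to find total variation bounds that work directly in the $1$-norm, since those of \cite{Banse2025} often exceed $1$.

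\paragraph{Contributions}
Outside degenerate cases, no guarantee can cover all specifications (Remark~\ref{rem:all}). We therefore work with supermodular specifications on grid partitions, and we assume positive transition densities throughout.
\begin{enumerate}[1.]
\item For a totally positive system, every abstraction gives a lower bound on every supermodular specification, and enlarging the memory can only improve that bound (Theorem~\ref{thm:order}).
\item Conversely, consider a smooth nondegenerate system in any dimension. If enlarging the memory, in length or in resolution, never increases the error, then the system is totally positive (Theorem~\ref{thm:main}). This equivalence is our main result.
\item If only the length varies, as in \cite{Banse2025}, the converse still holds for nondegenerate scalar systems (Theorem~\ref{thm:scalar}). Across sampling periods, it also holds for smooth diffusions with additive isotropic noise (Theorem~\ref{thm:diffusion}).
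\item For totally positive systems, we obtain total variation bounds that decrease with the memory (Theorems~\ref{thm:tv} and~\ref{thm:transient}). For reversible ones, we obtain monotone convergence of the relaxation factor on any grid that cuts every axis (Theorem~\ref{thm:spectrum}).
\end{enumerate}

\paragraph{Related work}
The relative entropy from a stationary process to its $\ell$-step Markov approximation is nonincreasing in $\ell$. This classical fact does not order the errors on a given specification. Finite-window bounds for partially observed systems usually rest on filter stability \cite{Kara2022}, which we do not assume.

The closest earlier result is due to Glaz and Johnson \cite{Glaz1984}. They showed that product-type approximations of an orthant probability of a totally positive vector increase with their order. This is Theorem~\ref{thm:order} for two cells and the event of staying in one of them. Our comparison principle (Proposition~\ref{prop:resample}) is a relative of the censoring inequality of Peres and Winkler \cite{Peres2013} and of supermodular comparisons of Markov chains \cite{Hu2000}. We use the correlation inequalities of Karlin and Rinott \cite{Karlin1980}. The device of controlling arbitrary functions by covariances of sums is Newman's \cite{Newman1980}. Deriving correlation inequalities for Feynman--Kac measures by discretization goes back at least to \cite{Guerra1975}. We know of no earlier converse of the kind proved here.

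For reversible systems, memoryless Markov state models underestimate relaxation times by the Rayleigh--Ritz principle \cite{Sarich2010,Noe2013}. Their dependence on the lag time is studied for linear systems in \cite{Chen2026}. That principle does not apply to abstractions with memory, whose transition operators are not self-adjoint.

\paragraph{Outline}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:char} gives the characterization and Section~\ref{sec:bounds} the quantitative guarantees. Section~\ref{sec:examples} treats examples, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notations}
The coordinates of $x\in\R^d$ are $x^1,\dots,x^d$. Vectors are ordered coordinatewise, with maximum $\vee$ and minimum $\wedge$. \emph{Increasing} means nondecreasing for this order. The indicator of $A$ is $\chi_A$, and an \emph{orthant} is a set $\{x: x^i>c^i \text{ for all } i\}$ with $c^i\in[-\infty,\infty)$. We write $\nu\le_{\rm st}\nu'$ if $\int g\,d\nu\le\int g\,d\nu'$ for all bounded increasing $g$. Equivalently, $\nu$ and $\nu'$ have an ordered coupling. Finally, $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

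\section{Problem formulation}\label{sec:problem}

\subsection{System description}

A \emph{cut} is a hyperplane $\{x^i=c\}$, and a \emph{grid} $q$ is a finite set of cuts. We label the cell of $x$ by the vector $q(x)$ whose $i$th entry counts the cuts on axis $i$ that lie below $x^i$. The sum of the entries is $|q(x)|$. Given an output grid $h$, we consider the system
\begin{equation*}
X_{k+1}\sim t(X_k,y)\,dy,\qquad Y_k=h(X_k),\qquad X_k\in\R^d .
\end{equation*}

\begin{assumption}\label{ass:pos}
The transition density $t$ is positive, and there is an invariant probability measure $\mu$ with positive density $\rho$.
\end{assumption}

Assumption~\ref{ass:pos} holds throughout. By Doob's theorem, it implies convergence to $\mu$ in total variation. Except in Theorem~\ref{thm:transient}, the chain is stationary and indexed by $\mathbb Z$. The reversed kernel is $t^*(y,x)=\rho(x)t(x,y)/\rho(y)$. When $t$ is $C^2$, we define
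\begin{equation*}
C_{ij}(x,y)=\partial_{x^i}\partial_{y^j}\log t(x,y),\qquad
H_{ij}(w,x,y)=\partial_{x^i}\partial_{x^j}\log\big(t(w,x)\,t(x,y)\big).
\end{equation*}
The next assumption is used only for converse statements.

\begin{assumption}[Smoothness and nondegeneracy]\label{ass:smooth}
The functions $t$ and $\rho$ are $C^2$, and the maps $x\mapsto t(x,\cdot)$ and $x\mapsto t^*(x,\cdot)$ are $C^1$ into $L^1(\R^d)$. For a dense set of pairs $(x,y)$, no row of $C(x,y)$ is zero.
\end{assumption}

For real-analytic $t$, the last condition says that the law of the next state depends on every coordinate of the present one. Some condition of this kind is needed, since all abstractions of an i.i.d.\ sequence are exact.

\subsection{Memory-dependent abstractions}

We allow older cells to be stored at a lower resolution.

\begin{definition}[Memory and abstraction]
A \emph{memory} over $h$ is a list of grids $\q=(q_0,\dots,q_{\ell-1})$ with $h=q_0\supseteq q_1\supseteq\dots\supseteq q_{\ell-1}$. It records
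\begin{equation*}
Z_k=\big(q_0(X_k),\,q_1(X_{k-1}),\,\dots,\,q_{\ell-1}(X_{k-\ell+1})\big).
\end{equation*}
Its \emph{abstraction} is the stationary Markov chain with transition probabilities $\Prob[Z_{k+1}=z'\mid Z_k=z]$. The output of the abstraction is the first entry of its state, and expectations under it are denoted by $\E_\q$. We write $\q\subseteq\q'$ if $q_j\subseteq q_j'$ for all $j$, where missing grids are empty.
\end{definition}

The \emph{uniform memory} $(h,\dots,h)$ of length $\ell\ge1$ gives the abstraction of \cite{Banse2025}, whose transition matrix is $\mathbf P_\ell$. For this memory we write $\ell$ in place of $\q$.

Because the grids are nested, the state of an abstraction is the same function of its past outputs as in the system. Hence $(Z_k,Y_{k+1})$ has the same law in both. In particular, the uniform memory $\ell$ is exact on any $\ell+1$ consecutive outputs.

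\subsection{Problem statement}

A \emph{specification} with horizon $N$ is a real function $f$ of $(Y_0,\dots,Y_N)$. Its error is
\begin{equation*}
\err_\q(f)=\E f-\E_\q f .
\end{equation*}
It is \emph{supermodular} if $f(u\vee v)+f(u\wedge v)\ge f(u)+f(v)$ for all $u,v$. Equivalently, its mixed second differences in any two of its $d(N+1)$ coordinates are nonnegative. The main examples are:
\begin{itemize}
\item indicators of \emph{one-sided safety} events $\{X_k\le c_k\text{ for }0\le k\le N\}$, where each $c_k^i$ is a cut or $+\infty$, and of their mirror images;
\item products of nonnegative increasing functions of single coordinates;
\item convex functions of an accumulated cost $\sum_{k,i}g_{k,i}(Y_k^i)$ with increasing $g_{k,i}$, such as the overshoot of a budget.
\end{itemize}

\begin{definition}
The system is \emph{memory-monotone} if $|\err_{\q'}(f)|\le|\err_\q(f)|$ for every grid $h$, all memories $\q\subseteq\q'$ over $h$ and every supermodular $f$. It is \emph{length-monotone} if this holds for uniform memories.
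\end{definition}

\begin{problem}
Characterize the memory-monotone and the length-monotone systems, and bound the error of their abstractions.
\end{problem}

\begin{remark}\label{rem:all}
The specifications have to be restricted in some way. Suppose that the abstractions with memories $\ell$ and $\ell+1$ have different output laws, and that the latter is not exact. Then some $f$ with horizon $\ell+1$ has $\err_\ell(f)\ne0=\err_{\ell+1}(f)$, and some $g$ has $\err_{\ell+1}(g)\neq0$. On $g+af$, for a suitable $a\in\R$, memory $\ell$ is exact and memory $\ell+1$ is not.\hfill$\blacksquare$
\end{remark}

\paragraph{Approach}
We view an abstraction as a process that, at each step, resamples the whole trajectory given what it remembers. Storing one more bit changes the value of a specification by a mixed second difference, and total positivity fixes its sign. For the converse, we design grids whose small cells isolate one second derivative of the log-density.

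\section{Preliminaries}\label{sec:prelim}

\subsection{Total positivity}

A nonnegative function $\pi$ on a product of totally ordered sets is $\mathrm{MTP}_2$ (multivariate totally positive of order two) if $\pi(u)\pi(v)\le\pi(u\vee v)\pi(u\wedge v)$ for all $u,v$.

\begin{definition}
The system is \emph{totally positive} if, for every grid and every $N$, the probability mass function of $(Y_0,\dots,Y_N)$ is $\mathrm{MTP}_2$.
\end{definition}

We use the following standard facts. The statements on marginals and cells are instances of the four functions inequality.

\begin{lemma}[\cite{Karlin1980}]\label{lem:kr}
\begin{enumerate}[(a)]
\item A positive $C^2$ function on $\R^m$ is $\mathrm{MTP}_2$ if and only if the mixed second derivatives of its logarithm are nonnegative.
\item Products and marginals of $\mathrm{MTP}_2$ functions are $\mathrm{MTP}_2$. So are the cell probabilities that an $\mathrm{MTP}_2$ density or mass function assigns to a grid.
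\item If $\pi$ is a positive $\mathrm{MTP}_2$ mass function and $B,B'$ are cells of a grid with ordered labels $B\le B'$, then $\pi(\cdot\mid B)\le_{\rm st}\pi(\cdot\mid B')$.
\end{enumerate}
\end{lemma}

\subsection{Transfer operator}

The transfer operator on $L^2(\mu)$ and its adjoint are
\begin{equation*}
(Tv)(x)=\E[v(X_0)\mid X_1=x],\qquad (T^*v)(x)=\E[v(X_1)\mid X_0=x].
\end{equation*}
The system is \emph{reversible} if $T=T^*$. The \emph{relaxation factor} $e_1\le1$ is the norm of $T$ on functions of mean zero. We write $\gamma(k)=\Cov(|Y_0|,|Y_k|)$, and $\gamma_\q(k)$ for the same covariance in an abstraction. Note that $|\gamma(k)|\le\gamma(0)e_1^k$.

\section{Systems for which memory helps}\label{sec:char}

\subsection{A comparison principle}

Let $\pi$ be a positive probability mass function on a finite product $\Omega$ of totally ordered sets. A \emph{summary} is a partition of $\Omega$ into boxes by a set of cuts. Summaries $\mathcal S_0,\dots,\mathcal S_{N-1}$ define a \emph{resampling chain}: draw $\omega_0$ from $\pi$, and draw $\omega_{k+1}$ from $\pi$ conditioned on the box of $\mathcal S_k$ that contains $\omega_k$.

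We say that $f(\omega_0,\dots,\omega_N)$ has \emph{increasing differences in time} if
\begin{equation}\label{eq:incdiff}
f(u',v')+f(u,v)\ge f(u',v)+f(u,v')\qquad\text{whenever } u\le u',\ v\le v',
\end{equation}
for every splitting into a past $u=(\omega_0,\dots,\omega_k)$ and a future $v=(\omega_{k+1},\dots,\omega_N)$.

\begin{proposition}\label{prop:resample}
If $\pi$ is $\mathrm{MTP}_2$ and $f$ has increasing differences in time, then adding cuts to the summaries does not decrease $\E f(\omega_0,\dots,\omega_N)$.
\end{proposition}

\begin{theorem}[Sound and monotone bounds]\label{thm:order}
Let the system be totally positive. For all memories $\q\subseteq\q'$ and every supermodular specification $f$,
\begin{equation*}
\E_\q f\le\E_{\q'}f\le\E f .
\end{equation*}
This remains true if $\q'$ is a memory over a finer grid than $\q$.
\end{theorem}

For such systems, a one-sided safety probability computed on any abstraction is a lower bound for the true one, with no error term. Summing over horizons, the mean time to leave a one-sided safe set increases to its true value as $\ell\to\infty$.

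\subsection{The characterization}

\begin{theorem}[Characterization]\label{thm:main}
Under Assumptions~\ref{ass:pos} and~\ref{ass:smooth}, in any dimension, the following are equivalent.
\begin{enumerate}[(i)]
\item The system is memory-monotone.
\item The system is totally positive.
\item At every point,
\begin{equation}\label{eq:local}
C_{ij}\ge0\ \text{ for all } i,j,\qquad\text{and}\qquad H_{ij}\ge0\ \text{ for all } i\ne j .
\end{equation}
\end{enumerate}
\end{theorem}

Property (i) concerns only absolute errors. Together with Theorem~\ref{thm:order}, the equivalence shows that errors which always shrink must all have the same sign. Condition \eqref{eq:local} can be checked without knowing the invariant measure.

\subsection{Uniform memories}

The proof that (i) implies (iii) uses memories with several resolutions. For the next two classes of systems, the abstractions of \cite{Banse2025} already detect a failure of total positivity.

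\begin{theorem}[Scalar systems]\label{thm:scalar}
Let $d=1$, let Assumptions~\ref{ass:pos} and~\ref{ass:smooth} hold, and suppose that $C(\cdot,y)\not\equiv0$ for every $y$. The following are equivalent.
\begin{enumerate}[(i)]
\item The system is length-monotone.
\item On every grid, the uniform memories $1$ and $2$ never overestimate the probability of a one-sided safety event with horizon $3$.
\item $\partial_x\partial_y\log t\ge0$ everywhere.
\end{enumerate}
\end{theorem}

\begin{theorem}[Diffusions]\label{thm:diffusion}
Consider $dX=b(X)\,ds+\sqrt2\,d\beta_s$ in $\R^d$, where $\beta$ is a Brownian motion, sampled with period $\Delta$. Suppose that $b$ is smooth with bounded derivatives of all positive orders, and that there is an invariant probability measure. Put
\begin{equation*}
W=\tfrac14\|b\|^2+\tfrac12\operatorname{div}b .
\end{equation*}
\begin{enumerate}[(a)]
\item If $b$ is a gradient and $\partial_i\partial_jW\le0$ for all $i\ne j$, then the sampled system is totally positive for every $\Delta>0$.
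\item Otherwise, for every sufficiently small $\Delta$, there are a grid and a supermodular $f$ with $\err_2(f)=0\ne\err_3(f)$.
\end{enumerate}
\end{theorem}

Thus such a diffusion is length-monotone at all sampling periods exactly when the condition in (a) holds. The condition is automatic for $d=1$. In higher dimension, the guarantee forces detailed balance.

\section{Total variation and spectral guarantees}\label{sec:bounds}

The ordering of supermodular specifications also controls all other specifications. Let $S_N=\sum_{k=0}^N|Y_k|$, and define the \emph{variance deficit}
\begin{equation*}
D_\q=\Var(S_N)-\Var_\q(S_N)=2\sum_{k=1}^N(N+1-k)\big(\gamma(k)-\gamma_\q(k)\big).
\end{equation*}

\begin{theorem}[Trajectories]\label{thm:tv}
Let the system be totally positive. For every event $A$ determined by $Y_0,\dots,Y_N$,
\begin{equation*}
\big|\Prob[A]-\Prob_\q[A]\big|\le D_\q .
\end{equation*}
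The deficit does not increase when the memory is enlarged. If $e_1<1$, then
\begin{equation*}
D_\ell\le2N\sum_{k>\ell}\gamma(k)\le\frac{2N\gamma(0)}{1-e_1}\,e_1^{\ell+1}.
\end{equation*}
For two cells and $N=\ell+1$, the total variation error equals $D_\ell$.
\end{theorem}

Comparing a model's autocovariance with the system's is a standard validation step, a form of the Chapman--Kolmogorov test. In general, passing it is only a necessary condition. For totally positive systems, Theorem~\ref{thm:tv} shows that this test on the single observable $|Y_k|$ certifies every bounded-horizon property of the output.

We now turn to the transient problem of \cite{Banse2025}. Let $X_0$ have density $v_0$ with respect to $\mu$. Let $\lambda_k$ and $\nu_k$ be the laws of $X_k$ and $Y_k$. Algorithm~1 of \cite{Banse2025} takes the exact law of the first $\ell$ outputs and propagates it with $\mathbf P_\ell$. Let $\nu_{\ell,k}$ be the resulting law of the cell at time $k$. The algorithm returns the measure $\tilde\lambda_{\ell,k}$ that spreads $\nu_{\ell,k}$ over each cell in proportion to $\mu$. Let $Q$ denote $\mu$-averaging over cells.

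\begin{theorem}[Transients]\label{thm:transient}
Let the system be totally positive and let $v_0$ be bounded and increasing. Then, for every $k$,
\begin{equation*}
\nu_{1,k}\le_{\rm st}\nu_{2,k}\le_{\rm st}\dots\le_{\rm st}\nu_k .
\end{equation*}
The quantity $m_{\ell,k}=\sum_y|y|\,(\nu_k-\nu_{\ell,k})(y)$ is nonincreasing in $\ell$ and bounds $\TV(\nu_k,\nu_{\ell,k})$, with equality for two cells. Moreover,
\begin{equation*}
\TV(\lambda_k,\tilde\lambda_{\ell,k})\le\tfrac12\|T^kv_0-QT^kv_0\|_1+m_{\ell,k},
\qquad \sup_k m_{\ell,k}\le\sqrt{\gamma(0)}\,\|v_0-1\|_2\,e_1^{\ell}.
\end{equation*}
\end{theorem}

The first term of this bound comes from returning a piecewise constant density, and does not depend on $\ell$.

Finally, let $r_\ell$ be the second largest eigenvalue modulus of $\mathbf P_\ell$. Let $s_\ell$ be that of the memoryless model with lag time $\ell$, whose transition probabilities are $\Prob[Y_\ell=y'\mid Y_0=y]$.

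\begin{theorem}[Spectrum]\label{thm:spectrum}
If the system is totally positive, then for every $\ell\ge1$
\begin{equation*}
s_\ell^{1/\ell}\le r_\ell\le r_{\ell+1}\le e_1 .
\end{equation*}
If it is also reversible and $h$ has a cut on every axis, then $r_\ell\to e_1$.
\end{theorem}

For these systems, memory therefore creates no mode slower than $e_1$. It also estimates $e_1$ at least as well as a lag time of the same length.

\section{Examples}\label{sec:examples}

\begin{example}[Scalar maps]
Let $X_{k+1}=g(X_k)+w_k$ with $w_k\sim\mathcal N(0,\sigma^2)$. Suppose that $g$ is $C^2$ and constant on no interval, and that there is an invariant probability measure. Here $C(x,y)=g'(x)/\sigma^2$. By Theorem~\ref{thm:scalar}, the system is length-monotone if and only if $g$ is increasing.

Take $g(x)=0.9x$ and a single cut at $0$. The autocorrelation of the output is $\frac2\pi\arcsin(0.9^k)$. By symmetry, the conditional mean of the next sign given the last two is linear, so the Yule--Walker equations determine $\mathbf P_2$. This gives
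\begin{equation*}
r_1\approx0.713,\qquad s_2^{1/2}\approx0.775,\qquad r_2\approx0.811,\qquad e_1=0.9,
\end{equation*}
as Theorem~\ref{thm:spectrum} predicts.\hfill$\blacksquare$
\end{example}

\begin{example}[Linear systems]
Let $X_{k+1}=AX_k+w_k$ with $w_k\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite and $A$ is stable with no zero column. Then $C=A^\top\Sigma^{-1}$ and $H=-(\Sigma^{-1}+A^\top\Sigma^{-1}A)$. By Theorem~\ref{thm:main}, the system is memory-monotone if and only if
\begin{equation*}
A^\top\Sigma^{-1}\ge0\ \text{ entrywise},\qquad(\Sigma^{-1}+A^\top\Sigma^{-1}A)_{ij}\le0\ \text{ for } i\ne j .
\end{equation*}
The benchmark of \cite{Banse2025} has $A=\left(\begin{smallmatrix}0.995&0.005\\0&0.98\end{smallmatrix}\right)$ and $\Sigma=0.07I$, and violates the second condition.

It is not even length-monotone. If $\Sigma_\mu$ is the stationary covariance, then $\E[X_0\mid X_1]=\Sigma_\mu A^\top\Sigma_\mu^{-1}X_1$, and the first row of this matrix is approximately $(0.995,-0.003)$. For $F=\chi_{\{x^1>0\}}$, the product $\partial_iTF\cdot\partial_iT^*F$ is therefore positive for $i=1$ and negative for $i=2$. By Lemma~\ref{lem:uniform} below, there are a grid and a supermodular specification for which memory $1$ is exact and memory $2$ is not. This is compatible with the experiments of \cite{Banse2025}, which use particular grids and a different error measure.\hfill$\blacksquare$
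\end{example}

\section{Conclusions and further work}\label{sec:conclusion}

Among smooth, positive and nondegenerate systems, total positivity is exactly the property under which storing more of the past never worsens a supermodular specification. Under this property the abstractions are conservative, and one variance certifies their trajectories in total variation.

Three questions remain open. First, for general kernels in dimension $d\ge2$, we have characterized memory-monotonicity, but not the possibly weaker property of length-monotonicity. Second, our total variation bounds are monotone in the memory, but we have not shown this for the continuous-state error $\TV(\lambda_k,\tilde\lambda_{\ell,k})$ itself. Third, all results assume exact transition probabilities. With finite data, the gain from memory has to be weighed against the growth of the estimation error.

\appendix
\section{Proofs}\label{sec:proofs}

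\subsection{Proof of Proposition~\ref{prop:resample}}

It suffices to add one cut to one summary $\mathcal S_k$. Every $\omega_j$ has law $\pi$, and each resampling kernel is reversible for $\pi$. So the past is generated backwards from $\omega_k$, and the future forwards from $\omega_{k+1}$, by resampling kernels that do not involve $\mathcal S_k$. These kernels preserve stochastic order, by Lemma~\ref{lem:kr}(c).

Condition on the box $B$ of the original $\mathcal S_k$ that contains $\omega_k$. If the new cut does not split $B$, nothing changes. Otherwise it splits $B$ into $B_0\le B_1$, with conditional probabilities $p_0,p_1$. Let $\alpha_a$ be the law of the past given $\omega_k\in B_a$, and let $\beta_b$ be the law of the future given $\omega_{k+1}\in B_b$. By Lemma~\ref{lem:kr}(c) and stepwise ordered coupling, $\alpha_0\le_{\rm st}\alpha_1$ and $\beta_0\le_{\rm st}\beta_1$.

Put $\Phi_{ab}=\iint f\,d\alpha_a\,d\beta_b$. The conditional expectation of $f$ is $\sum_{a,b}p_ap_b\Phi_{ab}$ without the cut, and $\sum_ap_a\Phi_{aa}$ with it. The increase is
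\begin{equation*}
p_0p_1\,(\Phi_{00}+\Phi_{11}-\Phi_{01}-\Phi_{10}).
\end{equation*}
Integrating \eqref{eq:incdiff} against independent ordered couplings of $(\alpha_0,\alpha_1)$ and $(\beta_0,\beta_1)$ shows that it is nonnegative.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:order}}

Let $\omega$ be the stationary sequence of cells in the finest grid involved, over a time interval long enough to determine $Z_0,\dots,Z_N$ for both memories. Its law $\pi$ is positive and $\mathrm{MTP}_2$.

Let $\mathcal S_k$ be the partition by the value of $Z_k(\omega)$. Given $\omega_0,\dots,\omega_k$, the variable $Z_{k+1}(\omega_{k+1})$ has law $\Prob[Z_{k+1}\in\cdot\mid Z_k=Z_k(\omega_k)]$. Thus $(Z_k(\omega_k))_k$ is the abstraction, and its output is $(Y_k(\omega_k))_k$. The system itself is obtained when each summary contains all cuts, since then $\omega_k=\omega_0$ for all $k$.

Each map $\omega\mapsto Y_k(\omega)$ is increasing. So for supermodular $f$, the function $f(Y_0(\omega_0),\dots,Y_N(\omega_N))$ satisfies \eqref{eq:incdiff}. Passing from $\q$ to $\q'$, and from $\q'$ to the system, only adds cuts. Proposition~\ref{prop:resample} gives the result.\hfill$\square$

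\subsection{Lemmas for the converse statements}

In this subsection, $t$ and $\rho$ are positive and $C^2$.

\begin{lemma}[Small cells]\label{lem:tube}
Let $x_1,\dots,x_m$ be points, $i_1,\dots,i_m$ axes and $\varphi,\psi$ functions of class $C^1$. Suppose that
\begin{equation}\label{eq:kappa}
\kappa=\partial_{i_1}\varphi(x_1)\;\prod_{s=1}^{m-1}C_{i_si_{s+1}}(x_s,x_{s+1})\;\partial_{i_m}\psi(x_m)\ne0 .
\end{equation}
Let $B_s$ be the box centred at $x_s$ with side $\delta$ along axis $i_s$ and side $\eta$ along the other axes. For all small $\delta$, and then all small $\eta$,
\begin{equation*}
\Cov\big(\varphi(X_1),\psi(X_m)\mid X_s\in B_s,\ 1\le s\le m\big)
\end{equation*}
is nonzero and has the sign of $\kappa$. The same holds if $\varphi$ is the indicator of $\{x^{i_1}>x_1^{i_1}\}$, with $\partial_{i_1}\varphi(x_1)$ read as $1$. It also holds if we further condition on $X_0$ lying in a given box.
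\end{lemma}

\begin{proof}
As $\eta\to0$, the covariance tends to its value for points $\xi_s$ on the segments of length $\delta$, with density $J^{-1}\rho(\xi_1)\prod_st(\xi_s,\xi_{s+1})$, where $J$ normalizes. By the continuous Cauchy--Binet formula \cite{Karlin1968}, that value is
\begin{equation}\label{eq:cb}
J^{-2}\int_{\xi_s<\xi_s'\ \forall s}\rho(\xi_1)\rho(\xi_1')\,\big(\varphi(\xi_1')-\varphi(\xi_1)\big)\prod_{s=1}^{m-1}M_s\;\big(\psi(\xi_m')-\psi(\xi_m)\big)\,d\xi\,d\xi',
\end{equation}
where
\begin{equation*}
M_s=t(\xi_s,\xi_{s+1})\,t(\xi_s',\xi_{s+1}')-t(\xi_s,\xi_{s+1}')\,t(\xi_s',\xi_{s+1}).
\end{equation*}
The logarithm of the ratio of these two products is the integral of $C_{i_si_{s+1}}$ over $[\xi_s,\xi_s']\times[\xi_{s+1},\xi_{s+1}']$. For small $\delta$, the integrand of \eqref{eq:cb} therefore has the sign of $\kappa$ or is zero, and it is nonzero on a set of positive measure. Conditioning on $X_0$ only replaces $\rho$ by another positive continuous weight.
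\end{proof}

A \emph{chain product of length $m$} is the expression in \eqref{eq:kappa} with $\varphi=TF$ and $\psi=T^*G$, where $F,G$ are indicators of orthants and $TF,T^*G$ are $C^1$. By the Markov property, the covariance in Lemma~\ref{lem:tube} is then the conditional covariance of $F(X_0)$ and $G(X_{m+1})$. We record two observations.

\emph{(O1) Finitely many nonzero chain products can be realized on one grid.} Perturb their points so that all coordinates differ from each other and from those of the corners of the orthants. Take the boxes small enough that their projections on each axis are disjoint and avoid these corners. Cut along the faces of the boxes and of the orthants. Each box is then a cell, and each $F$ and $G$ is a function of the output. If a grid realizes a nonzero chain product of length $L$, its output is not a Markov chain of order $L$.

\emph{(O2) Under Assumption~\ref{ass:smooth}, there are nonzero chain products of every length.} If $C_{ij}(x,y)\ne0$, then $\partial_{x^i}t(x,\cdot)\not\equiv0$ and $\partial_{y^j}t^*(y,\cdot)\not\equiv0$. Orthants determine signed measures, so $\partial_iT^*G(x)\ne0$ and $\partial_jTF(y)\ne0$ for some $F,G$. Now, for an open dense set of sequences $x_0,\dots,x_{m+1}$, no matrix $C(x_s,x_{s+1})$ has a zero row. For such a sequence, start from any axis $i_0$ and choose $i_{s+1}$ successively with $C_{i_si_{s+1}}(x_s,x_{s+1})\ne0$.

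A mixed second difference of a specification is taken across two cuts, each at a given time. We say that $\q$ \emph{sees} this pair if, for some $0\le k<N$, both are recorded in $(Z_k,Y_{k+1})$.

\begin{lemma}\label{lem:fix}
Suppose that the mixed differences of $f$ are nonnegative across all pairs that $\q$ does not see. Then there is a supermodular $\bar f$, with the same horizon, such that $\err_{\q'}(\bar f)=\err_{\q'}(f)$ for all $\q'\supseteq\q$.
\end{lemma}

\begin{proof}
Let $R_k$ be the sum of the entries of $(Z_k,Y_{k+1})$ that refer to nonnegative times. The mixed difference of $R_k^2$ is $2$ across a pair of cuts recorded there, and $0$ across any other pair. The expectation of $R_k^2$ is exact under every $\q'\supseteq\q$. Take $\bar f=f+K\sum_kR_k^2$ with $K$ large.
\end{proof}

\begin{lemma}\label{lem:hurt}
Let $\q\subseteq\q'$ be memories over $h$ of length at most $L$. Let $f_+,f_-$ be supermodular, with horizon at most $L$, and suppose that
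\begin{equation*}
\E_{\q'}f_+>\E_\q f_+,\qquad\E_{\q'}f_-<\E_\q f_- .
\end{equation*}
Suppose also that the output is not a Markov chain of order $L$. Then either $|\err_{\q'}|>|\err_\q|$ on one of $f_\pm$, or some supermodular $f$ has $\err_\q(f)=0\ne\err_L(f)$.
\end{lemma}

\begin{proof}
If the first alternative fails, then $\err_\q(f_+)>0>\err_\q(f_-)$. Every specification is a difference of two supermodular ones, as one sees by adding a large multiple of $S_N^2$. So some supermodular $g$ has $\err_L(g)\ne0$. Add to $g$ a nonnegative multiple of $f_+$ or of $f_-$ that makes $\err_\q$ vanish. This does not change $\err_L$, because memory $L$ is exact on $f_\pm$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Suppose that there are chain products of length $\ell$ of both signs, and a nonzero one of length $\ell+1$. Then there are a grid and a supermodular $f$ with $\err_\ell(f)=0\ne\err_{\ell+1}(f)$.
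\end{lemma}

\begin{proof}
Realize the three products on one grid by (O1). For each of the two products of length $\ell$, let $B$ be the event that $X_s\in B_s$ for $1\le s\le\ell$, and let $f=F(X_0)\,\chi_B\,G(X_{\ell+1})$. Then
\begin{equation*}
\err_\ell(f)=\Prob[B]\,\Cov\big(F(X_0),G(X_{\ell+1})\mid B\big),\qquad\err_{\ell+1}(f)=0 .
\end{equation*}
The only pairs of cuts that memory $\ell$ does not see are at times $0$ and $\ell+1$. Across these, the mixed differences of $f$ are nonnegative. Lemmas~\ref{lem:tube} and~\ref{lem:fix} thus give $f_\pm$ as in Lemma~\ref{lem:hurt}, with $\q=\ell$ and $\q'=L=\ell+1$. The first alternative of that lemma is excluded, since $\err_{\ell+1}(f_\pm)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:order} shows that (ii) implies (i).

\emph{(iii) implies (ii).} This step needs only Assumption~\ref{ass:pos} and $t\in C^2$. Condition on $X_{-m}$ and $X_{N+m}$. Every mixed second derivative of the log-density of the intermediate states is an entry of $C$, an off-diagonal entry of $H$, or zero. By Lemma~\ref{lem:kr}, the conditional law of $(Y_0,\dots,Y_N)$ is $\mathrm{MTP}_2$.

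As $m\to\infty$, the joint law of $X_{-m}$, $(X_0,\dots,X_N)$ and $X_{N+m}$ tends in total variation to the product of the three marginals. So the conditional law tends in probability to the unconditional one, which is therefore $\mathrm{MTP}_2$.

\emph{(i) implies (iii).} Suppose that \eqref{eq:local} fails, and let $\pi=\rho(x_0)t(x_0,x_1)t(x_1,x_2)$. At some point, $\partial_\xi\partial_{\xi'}\log\pi<0$ for two coordinates of one of the following types:
\begin{equation*}
\text{(I)}\quad\xi=x_0^i,\ \ \xi'=x_1^j;\qquad\qquad\text{(II)}\quad\xi=x_1^i,\ \ \xi'=x_1^j,\ \ i\ne j .
\end{equation*}
This is an open condition. We may therefore choose the point, together with a further point $x_3$, so that all coordinates are distinct and no $C(x_s,x_{s+1})$ has a zero row.

\emph{Step 1: two negatively correlated bits.} Let $B$ be the event that $X_s\in B_s$ for $s=0,1,2$, where $B_s$ is a small box centred at $x_s$. Let $\zeta$ and $\zeta'$ indicate that the coordinates $\xi$ and $\xi'$ exceed their central values. Given $B$, the log-density of $(\xi,\xi')$ has mixed derivative
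\begin{equation*}
\E\big[\partial_\xi\partial_{\xi'}\log\pi\mid\xi,\xi',B\big]+\Cov\big(\partial_\xi\log\pi,\ \partial_{\xi'}\log\pi\mid\xi,\xi',B\big).
\end{equation*}
This is negative once the boxes have small diameter, whatever their shape. By the determinant formula \eqref{eq:cb}, applied to this bivariate density,
\begin{equation}\label{eq:neg}
\Cov(\zeta,\zeta'\mid B)<0 .
\end{equation}

\emph{Step 2: the first bit influences the future.} In case (I), take axis $i$ at time $0$ and axis $j$ at time $1$. In case (II), take axis $i$ at time $1$. As in (O2), continue with an axis $p$ at time $2$ through a nonzero entry of $C(x_1,x_2)$, and choose an orthant indicator $G$ with $\partial_pT^*G(x_2)\ne0$. By continuity, the corner of the orthant can be chosen to avoid the coordinates of the points. Lemma~\ref{lem:tube}, with $\varphi=\zeta$, gives arbitrarily small boxes such that
\begin{equation*}
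\theta:=\frac{\Cov(\zeta,G(X_3)\mid B)}{\Var(\zeta\mid B)}\ne0 .
\end{equation*}

\emph{Step 3: the memories.} As in (O1), choose a grid $q$ that has $B_0,B_1,B_2$ as cells, contains the cuts of $G$, and realizes a nonzero chain product of length $3$. Take all these boxes with disjoint projections on each axis. Let $q^+$ be $q$ with the cut defining $\zeta$ added. Let $h$ be $q^+$ with the cut defining $\zeta'$ added. The output on $h$ is not Markov of order $3$. Define
\begin{equation*}
\text{(I)}\quad\q=(h,q^+,q),\ \ \q'=(h,q^+,q^+);\qquad\quad\text{(II)}\quad\q=(h,q,q),\ \ \q'=(h,q^+,q).
\end{equation*}
In both cases, $B$ corresponds to a single value of $Z_2$ under $\q$. Under $\q'$ it corresponds to two values, distinguished by $\zeta$. For either memory, $\chi_B$, $\zeta$, $\zeta'$ and $Z_2$ are functions of $(Z_1,Y_2)$, whose law is exact.

\emph{Step 4: two specifications that move in opposite directions.} Let $f=\chi_B\,\zeta\,G(X_3)$ and $f'=\chi_B\,\zeta'\,G(X_3)$. An abstraction evaluates them by replacing $G(X_3)$ with $\E[G(X_3)\mid Z_2]$. On $B$, passing from $\q$ to $\q'$ changes this conditional expectation by $\theta\,(\zeta-\E[\zeta\mid B])$. Hence
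\begin{equation*}
\E_{\q'}f-\E_\q f=\theta\,\Prob[B]\Var(\zeta\mid B),\qquad
\E_{\q'}f'-\E_\q f'=\theta\,\Prob[B]\Cov(\zeta,\zeta'\mid B).
\end{equation*}
By \eqref{eq:neg}, these have opposite signs.

It remains to check the hypothesis of Lemma~\ref{lem:fix} for $f$ and $f'$. At times up to $2$, they depend only on cuts recorded in $(Z_1,Y_2)$, and $\q$ sees every pair of these. It also sees every pair made of a cut at time $3$ and either another cut at time $3$ or a cut of $q$. For the remaining pairs, one cut is at time $3$, and $\chi_B$ does not change across the other. The mixed difference is then nonnegative, because $\zeta,\zeta'$ and $G$ are increasing.

So Lemma~\ref{lem:fix} makes both specifications supermodular without changing their errors. By Lemma~\ref{lem:hurt} with $L=3$, the system is not memory-monotone.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:scalar}}

By Theorems~\ref{thm:order} and~\ref{thm:main}, (iii) implies (i) and (ii). For the converses, let $F_c=\chi_{(c,\infty)}$, $a_c=(TF_c)'$ and $b_c=(T^*F_c)'$. The chain products of lengths $1$ and $2$ are
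\begin{equation*}
a_c(x)\,b_{c'}(x)\qquad\text{and}\qquad a_c(x)\,C(x,y)\,b_{c'}(y).
\end{equation*}
Under (i), neither family takes both signs, by Lemma~\ref{lem:uniform} and (O2).

\emph{Step 1: under (ii), both families are nonnegative.} Suppose that $a_c(x)b_{c'}(x)<0$. By continuity we may take $x\notin\{c,c'\}$. Let $I$ be a small interval around $x$. Take nested grids that contain $c$ and $c'$, have $I$ as a cell, and whose cuts become dense outside $I$. The error of memory $1$ on $\{X_0\le c,\ X_2\le c'\}$ is $\E\Cov(TF_c(X_1),T^*F_{c'}(X_1)\mid Y_1)$. By martingale convergence it tends to $\mu(I)\Cov(TF_c,T^*F_{c'}\mid I)$. This is negative by Lemma~\ref{lem:tube}, contradicting (ii).

Suppose next that $a_c(x)C(x,y)b_{c'}(y)<0$, where we may take $x\ne y$ and $x,y\notin\{c,c'\}$. Assume first that $x<y$. Use nested grids as above, now keeping two small cells $I\ni x$ and $I'\ni y$. The error of memory $2$ on $\{X_0\le c,\ X_1\le\sup I,\ X_3\le c'\}$ tends to $R(I,I')+R(I,I)$, where
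\begin{equation*}
R(I,I')=\Prob[X_1\in I,X_2\in I']\;\Cov\big(TF_c(X_1),T^*F_{c'}(X_2)\mid X_1\in I,X_2\in I'\big).
\end{equation*}
No other term survives, because the conditional covariance vanishes when $X_1$ or $X_2$ is known exactly. Fix $I'$ and let the length $\delta$ of $I$ tend to $0$. Formula \eqref{eq:cb} gives $R(I,I')\le-K\delta^3$ for some $K>0$, whereas $R(I,I)=O(\delta^4)$. The sum is eventually negative, contradicting (ii). If $y<x$, constrain $X_2\le\sup I'$ in place of $X_1$, and shrink $I'$.

\emph{Step 2: under (i) or (ii), $C$ has constant sign.} As in (O2), for $x$ in a dense set some $b_{c'}(x)$ is nonzero. For these $x$, the numbers $a_c(x)$, $c\in\R$, do not take both signs. By continuity this holds for all $x$. Since $C(\cdot,x)\not\equiv0$, they are not all zero.

The sets of points $x$ where some $a_c(x)>0$, and where some $a_c(x)<0$, are thus open, disjoint and cover $\R$. So one of them is empty, and $a$ has constant sign. The products of length $1$ then show that $b$ has constant sign. Those of length $2$ show that $C$ has constant sign.

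Under (ii), $a$ and $b$ have the same sign and $C\ge0$, as required.

\emph{Step 3: under (i), $C\le0$ is impossible.} Suppose that $C\le0$, and use a grid with one cut. Since $C\ne0$ on a dense set, all the determinants $M_s$ in \eqref{eq:cb} are negative. Apply that formula with the two end variables ranging over $\R$ and the others over cells. It shows that $\Cov(Y_0,Y_k\mid Y_1,\dots,Y_{k-1})$ is nonzero with sign $(-1)^k$. Hence
\begin{equation*}
\err_1(Y_0Y_2)>0,\qquad\err_2(Y_0Y_2)=0,\qquad\err_2(Y_0Y_3)<0 .
\end{equation*}
Reversing the order at odd times makes the path law $\mathrm{MTP}_2$ and makes $-Y_0Y_3$ supermodular. Proposition~\ref{prop:resample} then gives $\err_1(Y_0Y_3)\le\err_2(Y_0Y_3)<0$. So for some $K>0$, the supermodular specification $Y_0Y_3+KY_0Y_2$ has $\err_1=0\ne\err_2$. This contradicts (i).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:diffusion}}

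The transition density $t_\Delta$ and the invariant density are smooth and positive. Let $g_\Delta(x,y)=(4\pi\Delta)^{-d/2}e^{-\|x-y\|^2/4\Delta}$.

(a) Write $b=-\nabla U$. By the formulas of Girsanov and It\^o,
\begin{equation*}
t_\Delta(x,y)=e^{(U(x)-U(y))/2}\,k_\Delta(x,y),\qquad
k_\Delta(x,y)=g_\Delta(x,y)\;\E\exp\Big(-\int_0^\Delta W(\xi_s)\,ds\Big),
\end{equation*}
where $\xi$ is the bridge of $\sqrt2\beta$ from $x$ to $y$. Replace the integral by a Riemann sum. The resulting kernel is a marginal of a product of Gaussian kernels and factors $e^{-\epsilon W}$ with $\epsilon>0$. All of these are $\mathrm{MTP}_2$, so the kernel is too.

Since $W$ is continuous and bounded below, these kernels converge pointwise to $k_\Delta$, which is therefore $\mathrm{MTP}_2$. The factors containing $U$ do not contribute to $C$, and they cancel in $H$. Hence \eqref{eq:local} holds, and we showed above that it implies total positivity.

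(b) We use the small-time heat kernel expansion \cite[Chapter~2]{BGV}, which depends only on the coefficients near the point considered. Near the diagonal,
\begin{equation*}
t_\Delta=g_\Delta\,(u_0+\Delta u_1+\dots+\Delta^mu_m)+\text{remainder},
\end{equation*}
with smooth $u_j$. For $m$ large, the remainder is locally smaller in $C^2$ than any prescribed power of $\Delta$. With $x_s=x+s(y-x)$,
\begin{equation*}
\log u_0(x,y)=\tfrac12\int_0^1b(x_s)\cdot(y-x)\,ds,
\qquad\text{and}\qquad\frac{u_1}{u_0}=-\int_0^1W(x_s)\,ds\ \text{ if $b$ is a gradient.}
\end{equation*}
Differentiating at $y=x$ gives
\begin{equation*}
C_{ij}(x,x)=\frac{\delta_{ij}}{2\Delta}+\tfrac14\big(\partial_ib^j-\partial_jb^i\big)(x)+O(\Delta).
\end{equation*}
When $b$ is a gradient and $i\ne j$, it gives
\begin{equation*}
C_{ij}(x,x)=-\tfrac\Delta6\,\partial_i\partial_jW(x)+O(\Delta^2).
\end{equation*}
If the condition in (a) fails, there are therefore a point $x$ and axes $i\ne j$ with $C_{ij}(x,x)<0<C_{ii}(x,x)$ for all small $\Delta$.

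Fix an axis $p$ and let $\phi(y)=\tanh y^p$. The functions $T^*\phi$ and $\rho\,T\phi$ are the solutions at time $\Delta$ of the backward and forward Kolmogorov equations, with the smooth initial data $\phi$ and $\rho\phi$. By local parabolic regularity, $T^*\phi$ and $T\phi$ tend to $\phi$ in $C^1$ near $x$ as $\Delta\to0$. So their derivatives along axis $p$ at $x$ are positive for small $\Delta$.

Up to an additive constant, $\phi$ is a positive mixture of the indicators of the half-spaces $\{y^p>c\}$. By interior estimates, the images of these indicators under $T$ and $T^*$ are smooth, with gradients bounded near $x$ uniformly in $c$. We may thus differentiate under the mixture. It follows that $\partial_pTF(x)>0$ and $\partial_pT^*G(x)>0$ for some half-space indicators $F,G$.

Now take all points of a chain equal to $x$. The axes $(i,j)$ give a negative chain product. The axes $(i,i)$ and $(i,i,i)$ give positive ones. Apply Lemma~\ref{lem:uniform} with $\ell=2$.\hfill$\square$

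\subsection{Proof of Theorem~\ref{thm:tv}}

The mixed differences of $\chi_A$ lie in $[-2,2]$, and those of $S_N^2$ equal $2$. So both $S_N^2+\chi_A$ and $S_N^2-\chi_A$ are supermodular. Theorem~\ref{thm:order} gives $|\err_\q(\chi_A)|\le\err_\q(S_N^2)$. The right-hand side equals $D_\q$, because the mean of $S_N$ is exact. It is nonincreasing in $\q$ by the same theorem.

Summaries without cuts give independent outputs, so Proposition~\ref{prop:resample} yields $0\le\gamma_\q(k)\le\gamma(k)$. Since $\gamma_\ell(k)=\gamma(k)$ for $k\le\ell$, the bound on $D_\ell$ follows.

Finally, take two cells and $N=\ell+1$. Given $Y_1,\dots,Y_\ell$, the abstraction makes $Y_0$ and $Y_N$ independent, with the correct marginals. Each of their four conditional probabilities is thus off by $\pm\Cov(Y_0,Y_N\mid Y_1,\dots,Y_\ell)$. This covariance is nonnegative by total positivity, and its mean is $\gamma(N)-\gamma_\ell(N)$. So the total variation error is $2(\gamma(N)-\gamma_\ell(N))=D_\ell$.\hfill$\square$

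\subsection{Proof of Theorem~\ref{thm:transient}}

The case $k=0$ is trivial, so let $k\ge1$. The function $v_0$ is an $L^1(\mu)$-limit of increasing step functions. For the stochastic ordering, we may therefore assume that it is constant on the cells of a grid finer than $h$. Let $\omega$ be the stationary path of cells in that grid, and let $v_0(\omega)$ be the value of $v_0$ on the cell at time $0$.

Let $\mathcal S_j$ contain all cuts for $j<\ell-1$, and let it record $Y_{j-\ell+1},\dots,Y_j$ for $j\ge\ell-1$. Weighting the resampling chain by $v_0(\omega_0)$ gives the first $\ell$ outputs their exact transient law. After that, the outputs follow $\mathbf P_\ell$. Thus
\begin{equation*}
\int g\,d\nu_{\ell,k}=\E\big[v_0(\omega_0)\,g(Y_k(\omega_k))\big].
\end{equation*}
For increasing $g$, the integrand satisfies \eqref{eq:incdiff}. Increasing $\ell$ only adds cuts, so Proposition~\ref{prop:resample} gives the ordering. Comparing with summaries without cuts shows also that $\nu_{\ell,k}$ dominates the stationary law of $Y_0$.

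In an ordered coupling $\tilde Y\le Y$ of $\nu_{\ell,k}$ and $\nu_k$,
\begin{equation*}
\Prob[\tilde Y\ne Y]\le\E\big[\,|Y|-|\tilde Y|\,\big]=m_{\ell,k}.
\end{equation*}
For two cells, $m_{\ell,k}$ is the total variation distance itself. We have $m_{\ell,k}=0$ for $k<\ell$. For $k\ge\ell$, domination of the stationary law gives
\begin{equation*}
m_{\ell,k}\le\Cov\big(v_0(X_0),|Y_k|\big)\le\sqrt{\gamma(0)}\,\|v_0-1\|_2\,e_1^k,
\end{equation*}
where the covariance is taken in the stationary chain. Finally, the measure with density $QT^kv_0$ is at distance $\TV(\nu_k,\nu_{\ell,k})$ from $\tilde\lambda_{\ell,k}$. The triangle inequality concludes.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:spectrum}}

Let $V,V'$ be two disjoint windows of outputs, either in the system or in an abstraction, and let $|V|,|V'|$ be the sums of their entries. Removing all cuts from one summary between the windows makes them independent without changing their laws. By Proposition~\ref{prop:resample}, increasing functions of $V$ and of $V'$ thus have nonnegative covariance.

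For arbitrary $\varphi,\psi$, choose $K$ such that $K|V|\pm\varphi(V)$ and $K|V'|\pm\psi(V')$ are increasing. Adding the resulting inequalities in pairs, as in \cite{Newman1980}, gives
\begin{equation}\label{eq:newman}
\big|\Cov(\varphi(V),\psi(V'))\big|\le K^2\Cov(|V|,|V'|).
\end{equation}
Apply this to windows of length $\ell$ in the abstraction. It shows that the entries of $\mathbf P_\ell^k$ differ from their limits by $O\big(\sum_{|j|<\ell}\gamma_\ell(k+j)\big)$. Conversely, $\gamma_\ell(k)$ is a linear combination of these differences. Hence
\begin{equation}\label{eq:rate}
r_\ell=\limsup_{k\to\infty}\gamma_\ell(k)^{1/k}.
\end{equation}
Since $0\le\gamma_\ell\le\gamma_{\ell+1}\le\gamma$, we obtain $r_\ell\le r_{\ell+1}\le r\le e_1$, where $r=\limsup_k\gamma(k)^{1/k}$.

The model with lag time $\ell$ is the resampling chain in which $\mathcal S_k$ records only $Y_{\ell\lfloor k/\ell\rfloor}$, read at multiples of $\ell$. These summaries are coarser than those of memory $\ell$. So its covariance after $m$ steps is at most $\gamma_\ell(m\ell)$. The subsampled system $(X_{m\ell})_m$ is totally positive, so \eqref{eq:rate} applies to its memoryless abstraction. This gives $s_\ell\le r_\ell^\ell$.

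Now suppose that the system is reversible. The Rayleigh quotient of $|h|$ gives $s_\ell\ge\gamma(\ell)/\gamma(0)$. Hence $r_\ell\ge(\gamma(\ell)/\gamma(0))^{1/\ell}$, and $r_\ell$ increases to $r$. It remains to prove that $e_1\le r$ when $h$ cuts every axis.

Let $F$ be the indicator of any half-space $\{x^i>c\}$, and let $G$ be that of a cut of $h$ on the same axis. Then $\E[G\mid F]$ is an affine function of $F$ with slope $\alpha>0$. Apply Proposition~\ref{prop:resample} to a two-step chain whose summaries record $F(X_0)$ and $F(X_k)$, reading $G(X_0)$ from $\omega_0$ and $G(X_k)$ from $\omega_2$. This gives
\begin{equation*}
\alpha^2\Cov(F(X_0),F(X_k))\le\Cov(G(X_0),G(X_k))\le\gamma(k).
\end{equation*}
The last inequality holds because $\gamma(k)$ is a sum of nonnegative covariances of cut indicators.

By reversibility, $\|T^k(\phi-\int\phi\,d\mu)\|_2^2=\Cov(\phi(X_0),\phi(X_{2k}))$ for every $\phi\in L^2(\mu)$. This quantity is therefore $O(\gamma(2k))$ for $\phi=F$. By the triangle inequality, the same holds for $\phi=|q|$ for any grid $q$. By \eqref{eq:newman} on that grid, it holds for every step function $\phi$.

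So the spectral measure of every centred step function is supported in $[-r,r]$. These functions are dense among the functions of mean zero, and hence $e_1\le r$.\hfill$\square$

\end{document}
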